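\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\mC{\mathcal C}
\def\mE{\mathcal E}
\def\sL{\mathsf L}

\title{Stability and Test Error of Generalized Nesterov Momentum\\ on Convex Losses with a Lipschitz Third Derivative:\\ A Threshold at the Power One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Nesterov momentum scheme is built from the sequence $t_k=ak^\omega+b$, and its training error decays faster as the power $\omega\in(0,1]$ grows. We show that its test error has a threshold at $\omega=\frac12$. We consider the full-batch method with a fixed step size, no nonsmooth term and $m$ training examples. The losses are convex, with bounded first and second derivatives and a Lipschitz third derivative, and the population risk has a minimizer in the unit ball. Suppose that $\omega\le\frac12$, $b=1$ and $a$ is below an absolute constant. Then the expected test error after $K$ iterations is $O(K^{-1-\omega})$ in every dimension, as long as $K^{1+\omega}$ is at most of order $\sqrt{m/\log m}$. The reason is that the iterates obey the stability bound $O(K^{1+\omega}/m)$ of the quadratic case whenever the empirical risk has a nearly stationary point in the unit ball. If instead $\omega>\frac12$ and $b\ge1$, there are problems on which every iterate has test error at least a negative power of $\log m$. Moreover, for $K\ge\log^5m$ in the above range, no predetermined momentum sequence in $[0,1]$ improves on the worst-case rate $K^{-3/2}$ by more than a factor of order $\log^{1/4}m$. The lower bounds use a dimension exponential in $m$.
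\end{abstract}

\section{Introduction}
This paper asks how much momentum can speed up learning. We are given a sample $S=(z_1,\dots,z_m)$ of independent examples and solve
\begin{equation}\label{model}
\min_{x\in\bR^n}\Big\{f_S(x):=\frac1m\sum_{i=1}^m\ell_{z_i}(x)\Big\},
\end{equation}
where each loss $\ell_z$ is smooth and convex. Convergence theory describes the training error $f_S(x)-\inf f_S$. What one wants to be small is the test error $F(x)-\min F$, where $F:=\bE\,\ell_z$ is the population risk.

The training error is well understood. Nesterov's momentum \cite{Nes,BT} gives the rate $O(k^{-2})$, and the scheme of Chambolle and Dossal \cite{CD} gives $o(k^{-2})$ \cite{AP}. Lin, Li and Zhang \cite{LLZ} embedded the latter in the generalized Nesterov (GN) scheme, which has a power parameter $\omega\in(0,1]$, and proved the rate $o(k^{-2\omega})$. A related family appears in \cite{AD}, and the general theory of Attouch and Cabot \cite{AC} yields the exponent $1+\omega$. All of these rates favor $\omega=1$. The experiments in \cite{LLZ}, however, are judged by test accuracy, and they show that the parameters which are best for the objective value need not be best for accuracy. This raises the question of which power is best for the test error.

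The main tool for dimension-free bounds on the test error is stability, that is, insensitivity of the output to the replacement of one example \cite{BE,SSSS}. After $K$ iterations, gradient descent has stability $O(K/m)$ \cite{HRS}. Chen, Jin and Yu \cite{CJY} proved the bound $O(K^2/m)$ for Nesterov's method on quadratic losses and conjectured it for all smooth convex losses. Attia and Koren \cite{AK21} disproved the conjecture, using losses with a discontinuous Hessian on which perturbations grow exponentially. They later obtained the stability $O(K^2/m)$ together with a nearly optimal rate from a different algorithm, which solves a sequence of regularized problems \cite{AK22}. Stochastic methods with a constant momentum parameter are treated in \cite{LWY}. We know of no dimension-free polynomial stability bound on general convex losses, however smooth, for a fixed step size and momentum tending to one.

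In this work, we answer the question for convex losses with a Lipschitz third derivative, under the normalization of Definition \ref{def:class}.
\begin{itemize}
\item For $\omega\le\frac12$, $b=1$ and small $a$, the GN scheme satisfies the stability bound of the quadratic case, provided that the empirical risk has a nearly stationary point in the unit ball. Its test error decays like $K^{-1-\omega}$ until it reaches the order $\sqrt{\log m/m}$ (Theorem \ref{thm:upper}). With $\omega=\frac12$ this takes fewer than $m^{1/3}$ iterations, where gradient descent needs about $m^{1/2}$.
\item For $\omega>\frac12$ and $b\ge1$, and in particular for Nesterov's own scheme, there are high-dimensional problems on which no iterate has test error below a negative power of $\log m$ (Theorem \ref{thm:lower}). The number of examples needed is then superpolynomial in the inverse accuracy, whatever the stopping rule.
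\item Among all predetermined momentum sequences in $[0,1]$ and all fixed step sizes, the best worst-case test error is $K^{-3/2}$ up to a factor of order $\log^{1/4}m$, when $\log^5m\le K\le(m/(100\log m))^{1/3}$ (Corollary \ref{cor:opt}).
\end{itemize}
Thus the optimal exponent lies strictly between those of gradient descent and of Nesterov's method, and it is attained by a sublinear power. The lower bounds concern momentum alone. They do not apply to regularized algorithms such as that of \cite{AK22}.

The upper bound rests on a Lyapunov function for perturbations in which the Hessian is passed through a resolvent. Together with Glaeser's inequality \cite{Gla}, it shows that a perturbation can grow only by using up curvature along the trajectory, and the same function shows that the supply of this curvature is limited. The lower bound borrows three ideas. Switching curvature on and off along a moving coordinate comes from \cite{AK21}. Penalizing a direction that the sample leaves unconstrained comes from \cite{SSSS,Fel}. Steering gradient descent into such a direction, by writing the sample into the iterate, was developed for nonsmooth losses in \cite{AKL,SSK}; see \cite{BL} for recent results.

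The remaining five sections are arranged as follows. Section \ref{sec:alg} fixes the setting and the momentum schemes. Section \ref{sec:upper} proves the stability and test error bounds, and section \ref{sec:lower} proves the lower bounds. Section \ref{sec:svm} treats a smoothed hinge loss support vector machine (SVM) model. Section \ref{sec:concl} concludes.

\section{Accelerated algorithm for empirical risk minimization}\label{sec:alg}
In this section, we describe the class of problems and the algorithm. Vectors carry the Euclidean norm, and matrices and multilinear forms carry the induced norm. For a positive semidefinite matrix $H$ we write $|p|_H:=\langle Hp,p\rangle^{1/2}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We always assume that $m\ge3$.

\begin{definition}\label{def:class}
The class $\mC$ consists of the convex $C^3$ functions $f:\bR^n\to\bR$ such that $\|\nabla f\|\le1$, $\|\nabla^2f\|\le1$ and $\nabla^3f$ is $1$-Lipschitz. A \emph{learning problem} consists of a dimension $n$, a distribution of examples $z$ and losses $\ell_z\in\mC$, such that $F=\bE\,\ell_z$ has a minimizer $x^*$ with $\|x^*\|\le1$.
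\end{definition}

Model \eqref{model} has no nonsmooth term, so the accelerated forward-backward algorithm (AFBA) takes the form
\begin{equation}\label{alg}
\begin{cases}
y^k=x^k+\theta_k(x^k-x^{k-1}),\\
x^{k+1}=y^k-\beta\nabla f_S(y^k),
\end{cases}
\qquad k\ge1,
\end{equation}
with $x^0=x^1=0$ and $\beta\in(0,1]$. The step size and the momentum parameters may depend on $m$ and on the number of iterations, but not on the sample. The worst-case expected test error after $K$ iterations is
$$
\mE(K,m):=\sup\ \bE\big[F(x^{K+1})-F(x^*)\big],
$$
where the supremum is taken over all learning problems.

The GN scheme of \cite{LLZ} is
\begin{equation}\label{GN}
\theta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+b,
\end{equation}
with $a>0$ and $\omega\in(0,1]$. The Chambolle--Dossal scheme has $\omega=b=1$. Nesterov's scheme uses the same formula for $\theta_k$, with $t_0=1$ and $t_k^2-t_k=t_{k-1}^2$.

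We shall use the following two standard inequalities \cite{BT,LLZ}. The point $x^*$ in them need not be a minimizer.

\begin{lemma}\label{lem:BT}
Let $f$ be convex with a $1$-Lipschitz gradient, let $t,t'\ge1$ and $\theta:=(t'-1)/t$. For $x,v,x^*\in\bR^n$ put $y:=x+\theta v$, $x^+:=y-\nabla f(y)$, $v^+:=x^+-x$, $\eta:=f(x)-f(x^*)$ and $\eta^+:=f(x^+)-f(x^*)$. Then
\begin{align}
2t^2\eta^++\|x^++(t-1)v^+-x^*\|^2&\le2t(t-1)\eta+\|x+(t'-1)v-x^*\|^2,\label{ineqA}\\
2\eta^++\|v^+\|^2&\le2\eta+\theta^2\|v\|^2.\label{ineqB}
\end{align}
\end{lemma}
\begin{proof}
By \cite[Lemma 2.3]{BT}, $2f(x^+)+\|x^+-u\|^2\le2f(u)+\|y-u\|^2$ for every $u$. The choice $u=x$ gives \eqref{ineqB}. For \eqref{ineqA}, choose $u=(1-1/t)x+x^*/t$, use convexity and multiply by $t^2$.
\end{proof}

\section{Stability and test error analysis}\label{sec:upper}
We first state the main result of this section.

\begin{theorem}\label{thm:upper}
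There are absolute constants $a_0,C>0$ with the following property. Let $\{\theta_k\}$ be given by \eqref{GN} with $\omega\in(0,\frac12]$, $a\in(0,a_0]$ and $b=1$, and let $\beta\in(0,1]$.
\begin{itemize}
\item[$(i)$] Let the losses belong to $\mC$, and let the samples $S$ and $S'$ differ in one example. If $Kt_K\le m$ and $Kt_K\|\nabla f_S(x^*)\|\le1$ for some point $x^*$ of the unit ball, then the corresponding iterates satisfy
$$\|x_S^{K+1}-x_{S'}^{K+1}\|\le C\beta Kt_K/m.$$
\item[$(ii)$] If $Kt_K\le\frac15\sqrt{m/\log m}$, then $\mE(K,m)\le C/(\beta Kt_K)$.
\end{itemize}
\end{theorem}

The proof is given at the end of the section, after one lemma and three propositions. The lemma is the only place where convexity and the third derivative interact. Its first inequality is Glaeser's \cite{Gla}.

\begin{lemma}\label{lem:glaeser}
Let $f\in\mC$, $x\in\bR^n$ and $H:=\nabla^2f(x)$. For all $p,v\in\bR^n$,
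$$
\|\nabla^3f(x)[p,p,\cdot]\|\le\sqrt2\,\|p\|\,|p|_H,\qquad
\|\nabla^3f(x)[v,p,\cdot]\|\le|v|_H\|p\|+\|v\|\,|p|_H .
$$
\end{lemma}
\begin{proof}
For a unit vector $w$ and every $u\in\bR$,
$$0\le\nabla^2f(x+uw)[p,p]\le|p|_H^2+u\,\nabla^3f(x)[p,p,w]+\tfrac12u^2\|p\|^2 .$$
The discriminant of the right-hand side is therefore nonpositive, which is the first inequality. For the second we may assume that $\|v\|=\|p\|=1$. Polarization, the first inequality and the Cauchy--Schwarz inequality bound its left-hand side by
$$\tfrac{\sqrt2}4\big(\|v+p\|\,|v+p|_H+\|v-p\|\,|v-p|_H\big)\le\big(|v|_H^2+|p|_H^2\big)^{1/2}.\qedhere$$
\end{proof}

In the rest of this section $t_k=1+ak^\omega$, with $\omega\le\frac12$ and $a\le\frac1{32}$. Then $\theta_k\in[0,1]$, and the concavity of $k\mapsto k^\omega$ gives
\begin{equation}\label{tk}
0\le t_k-t_{k-1}\le a,\qquad(k-1)(t_k-t_{k-1})\le t_{k-1},\qquad|\theta_k-\theta_{k-1}|\le\frac C{kt_k}\quad(k\ge3).
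\end{equation}
For the last bound, write $1-\theta_k=(1+t_k-t_{k-1})/t_k$ and note that the second differences of $\{t_k\}$ are $O(1/k)$.

Propositions \ref{prop:energy} and \ref{prop:budget} concern iteration \eqref{alg} with $\beta=1$, applied to a function $f$ such that
\begin{equation}\label{hyp}
f\in\mC,\qquad\|x^*\|\le1,\qquad Kt_K\|\nabla f(x^*)\|\le3
\end{equation}
for some point $x^*$. We write $v_k:=x^{k+1}-x^k$. The first proposition is a finite-horizon form of known estimates \cite{AC}.

\begin{proposition}\label{prop:energy}
Under \eqref{hyp}, we have $f(x^{K+1})-f(x^*)\le C/(Kt_K)$ and $\sum_{k=1}^Kk\|v_k\|^2\le C$.
\end{proposition}
\begin{proof}
Let $\zeta:=\|\nabla f(x^*)\|$ and $R:=\max_{k\le K+1}\|x^k-x^*\|$. By convexity, $\eta_k:=f(x^k)-f(x^*)+\zeta R$ is nonnegative for $k\le K+1$. Put $\hat x^k:=x^k+(t_{k-1}-1)v_{k-1}$. Inequality \eqref{ineqA} gives
$$2t_k^2\eta_{k+1}+\|\hat x^{k+1}-x^*\|^2\le2t_k(t_k-1)\eta_k+\|\hat x^k-x^*\|^2+2t_k\zeta R .$$
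We have $t_{k-1}^2-t_k(t_k-1)\ge t_k/2$ and $\eta_1\le1+3R$. Summation therefore yields
$$\|\hat x^{j+1}-x^*\|^2+\sum_{k=1}^jt_k\eta_k\le3+12R,\qquad j\le K.$$
Since $x^{k+1}$ is a convex combination of $x^k$ and $\hat x^{k+1}$, it follows that $R^2\le3+12R$. Hence $R\le C$ and $\sum_{k\le K}t_k\eta_k\le C$.

We now multiply \eqref{ineqB} by $kt_k$ and sum. By \eqref{tk}, $kt_k-(k-1)t_{k-1}\le2t_k$, and
$$kt_k-(k+1)t_{k+1}\theta_{k+1}^2\ge kt_k-(k+1)(t_k-1)\ge k/2 .$$
Thus $2Kt_K\eta_{K+1}+\frac12\sum_{k\le K}k\|v_k\|^2\le4\sum_{k\le K}t_k\eta_k\le C$.
\end{proof}

We next study the linearization of \eqref{alg}, which is the same iteration with a Hessian that changes at every step. Let $\phi(h):=h^2/(1+h)$. For $t\ge1$ and $0\preceq H\preceq I$, define
\begin{equation}\label{defV}
P_{t,H}(p):=\tfrac18\langle\phi(16t^2H)p,p\rangle,\qquad
V_{t,H}(p,q):=\|p+(t-1)q\|^2+(t-1)^2\|q\|^2+P_{t,H}(p).
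\end{equation}
On large eigenvalues $P_{t,H}$ is close to the usual potential $2t^2|p|_H^2$. Unlike that potential, it vanishes to second order on small eigenvalues. The function $V_{t,H}^{1/2}$ is a seminorm, and
\begin{equation}\label{Vbounds}
\tfrac12\|p\|^2\le V_{t,H}(p,q)\le2\|p\|^2+3t^2\|q\|^2+2t^2|p|_H^2,\qquad V_{t,H}(r,r)\le4t^2\|r\|^2 .
\end{equation}
We call a Lipschitz path of symmetric matrices $0\preceq H(u)\preceq I$, $u\in[0,1]$, \emph{$(e,\kappa)$-regular} if there is a function $\varphi$ with $\int_0^1\varphi^2\le\kappa$ such that, for almost every $u$ and every $p$,
\begin{equation}\label{regular}
\|\dot H(u)p\|\le\varphi(u)\|p\|+e|p|_{H(u)},\qquad|\langle\dot H(u)p,p\rangle|\le2e\|p\|\,|p|_{H(u)} .
\end{equation}

\begin{proposition}\label{prop:step}
Let $1\le t'\le t\le t'+\frac1{32}$ and $\theta:=(t'-1)/t$. Let $H(\cdot)$ be $(e,\kappa)$-regular with $t^2e\le\frac1{128}$, and put $H:=H(1)$. If $p^+:=(I-H)(p+\theta q)$ and $q^+:=p^+-p$, then
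$$
V_{t,H}(p^+,q^+)+\frac t4\big(|p|_H^2+\|q^+\|^2\big)\le V_{t',H(0)}(p,q)+\big(te^2+256t^5\kappa\big)\|p\|^2 .
$$
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:BT} to $f=\frac12|\cdot|_H^2$ and $x^*=0$. Adding $t^2$ times \eqref{ineqB} to \eqref{ineqA}, we get
$$2t^2\big(|p^+|_H^2-|p|_H^2\big)+t|p|_H^2+\|p^++(t-1)q^+\|^2+t^2\|q^+\|^2\le\|p+(t'-1)q\|^2+(t'-1)^2\|q\|^2 .$$
Let $\Psi:=H(I+16t^2H)^{-1}$. Then $2t^2|\cdot|_H^2=P_{t,H}+2t^2|\cdot|_\Psi^2$ and $\|\Psi p\|\le|p|_H/(8t)$, so that
$$2t^2\big(|p^+|_\Psi^2-|p|_\Psi^2\big)\ge4t^2\langle\Psi p,q^+\rangle\ge-\tfrac t4|p|_H^2-\tfrac t4\|q^+\|^2 .$$
Since $t^2-\frac t4-(t-1)^2\ge\frac{3t}4$, we obtain
\begin{equation}\label{step1}
V_{t,H}(p^+,q^+)+\tfrac{3t}4\big(|p|_H^2+\|q^+\|^2\big)\le V_{t',H(0)}(p,q)+P_{t,H}(p)-P_{t',H(0)}(p).
\end{equation}

It remains to bound the change of the potential. From $0\le\phi'\le1$ we have
\begin{equation}\label{step2}
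P_{t,H}(p)-P_{t',H}(p)\le2(t^2-t'^2)|p|_H^2\le\tfrac t8|p|_H^2 .
\end{equation}
Let $J:=(I+16t'^2H(u))^{-1}$. The identity $\phi(h)=h-1+(1+h)^{-1}$ gives
$$\frac d{du}P_{t',H(u)}(p)=2t'^2\big(\langle\dot Hp,p\rangle-\langle\dot HJp,Jp\rangle\big)=2t'^2\langle\dot H(I+J)p,(I-J)p\rangle .$$
The matrix $J$ commutes with $H(u)$ and $0\preceq J\preceq I$. Moreover $\|(I-J)p\|\le2t'|p|_{H(u)}$, because $h/(1+h)\le\sqrt h/2$. The first inequality of \eqref{regular} therefore yields
$$\frac d{du}P_{t',H(u)}(p)\le8t^3|p|_{H(u)}\big(\varphi(u)\|p\|+e|p|_{H(u)}\big)\le\tfrac t8|p|_{H(u)}^2+256t^5\varphi(u)^2\|p\|^2 .$$
By the second inequality of \eqref{regular}, the map $u\mapsto|p|_{H(u)}$ is $e\|p\|$-Lipschitz. Hence $|p|_{H(u)}^2\le2|p|_H^2+2e^2\|p\|^2$, and integration gives
$$P_{t',H}(p)-P_{t',H(0)}(p)\le\tfrac t4|p|_H^2+\big(te^2+256t^5\kappa\big)\|p\|^2 .$$
Together with \eqref{step1} and \eqref{step2}, this completes the proof.
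\end{proof}

To apply this estimate we must control the speed of the trajectory and the curvature along it. For $k\ge2$ let
$$
e_k:=y^k-y^{k-1},\qquad\bar H_k:=\int_0^1\nabla^2f(y^{k-1}+ue_k)\,du,\qquad\kappa_k:=|e_k|_{\bar H_k}^2 .
$$
The velocities $v_k$ themselves nearly solve a linearized iteration, so Proposition \ref{prop:step} can be used for this purpose too.

\begin{proposition}\label{prop:budget}
There is an absolute integer $k_0\ge32$ such that, if $a\le1/k_0$ and \eqref{hyp} holds with $K>k_0$, then
$$
\|e_k\|\le\frac Ck\ \ \text{and}\ \ t_k^2\|e_k\|\le\frac1{128}\quad(k_0<k\le K),\qquad\sum_{k_0<k\le K}k^2t_k\kappa_k\le C .
$$
\end{proposition}
\begin{proof}
In this proof the constants $C$ depend neither on $k_0$ nor on the number $\Lambda$ introduced below. Since $\omega\le\frac12$ and $a\le1/k_0$,
\begin{equation}\label{half}
t_k\le2\quad(k\le k_0),\qquad t_k\le t_k^2\le6k/k_0\quad(k\ge k_0/2).
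\end{equation}
Put
$$q_k:=v_k-v_{k-1},\qquad U_k:=V_{t_{k-1},\bar H_k}(v_k,q_k),\qquad D_k:=t_k\big(|v_{k-1}|_{\bar H_k}^2+\|q_k\|^2\big).$$
Subtracting two consecutive steps of \eqref{alg}, we find
\begin{equation}\label{veq}
v_k=(I-\bar H_k)e_k,\qquad e_k=v_{k-1}+\theta_{k-1}q_{k-1}+(\theta_k-\theta_{k-1})v_{k-1}.
\end{equation}
It follows from \eqref{Vbounds} and \eqref{veq} that
\begin{equation}\label{UD}
U_k\le2\|v_k\|^2+7t_kD_k,\qquad t_k\kappa_k\le8(D_k+D_{k-1}),\qquad\|e_k\|\le2\|v_{k-1}\|+\|v_{k-2}\| .
\end{equation}
By Proposition \ref{prop:energy} and the pigeonhole principle, there are three consecutive indices $k_1-2$, $k_1-1$, $k_1$ in $[k_0/2,k_0]$ at which $\|v_i\|\le C/k_0$. Consequently,
\begin{equation}\label{start}
k_0^2\,(U_{k_1}+D_{k_1}+D_{k_1-1})\le C .
\end{equation}

We prove by induction that $\|v_i\|\le\Lambda/i$ for $k_1-2\le i\le K$, where $\Lambda$ is a large absolute constant. This is true for $i\le k_1$. Suppose that it holds for all $i<j$, and let $k_1<k\le j$. Then $\|v_{k-1}\|$ and $e:=\max\{\|e_k\|,\|e_{k-1}\|\}$ are at most $6\Lambda/k$. Put $\epsilon:=36\Lambda/k_0$. If $k_0$ is large in terms of $\Lambda$, then \eqref{half} gives
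\begin{equation}\label{small}
t_k^2e\le\epsilon\le\tfrac1{128},\qquad t_k^2\|v_{k-1}\|\le\epsilon,\qquad t_ke^2\le1/k .
\end{equation}

Let $Y$ be the piecewise affine curve with $Y(i)=y^i$, and let
$$H(u):=\int_{k-2+u}^{k-1+u}\nabla^2f(Y(s))\,ds,\qquad\text{so that}\qquad\dot H(u)=\int_{k-2+u}^{k-1+u}\nabla^3f(Y(s))[\dot Y(s),\cdot,\cdot]\,ds .$$
This path joins $\bar H_{k-1}$ to $\bar H_k$. By Lemma \ref{lem:glaeser} and the Cauchy--Schwarz inequality, it is $(e,\kappa_k+\kappa_{k-1})$-regular. We apply Proposition \ref{prop:step} with $(p,q)=(v_{k-1},q_{k-1})$ and $(t',t)=(t_{k-2},t_{k-1})$. By \eqref{veq} and \eqref{tk},
$$(v_k,q_k)=(p^+,q^+)+(r,r),\qquad\|r\|\le C\|v_{k-1}\|/(kt_k).$$
The quadratic form $W(p,q):=V_{t,\bar H_k}(p,q)+\frac t4\|q\|^2$ satisfies
$$W(v_k,q_k)\le(1+\tfrac1k)W(p^+,q^+)+(1+k)W(r,r),\qquad W(r,r)\le C\|v_{k-1}\|^2/k^2 .$$
By \eqref{small} and \eqref{UD}, we also have $t^5(\kappa_k+\kappa_{k-1})\|v_{k-1}\|^2\le C\epsilon^2(D_k+D_{k-1}+D_{k-2})$. Therefore
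$$U_k+\tfrac18D_k\le(1+\tfrac1k)U_{k-1}+\tfrac Ck\|v_{k-1}\|^2+C\epsilon^2(D_k+D_{k-1}+D_{k-2}).$$
We multiply this by $k^2$ and use $k(k+1)\le(k-1)^2+3k$. The term $3kU_{k-1}$ is bounded by means of \eqref{UD} and \eqref{half}. The result is
$$k^2U_k+\tfrac18k^2D_k\le(k-1)^2U_{k-1}+Ck\|v_{k-1}\|^2+C\big(\epsilon^2+k_0^{-1}\big)k^2(D_k+D_{k-1}+D_{k-2}).$$

Now sum over $k_1<k\le j$. For large $k_0$, the last term is absorbed by the left-hand side, apart from the initial terms covered by \eqref{start}. Using Proposition \ref{prop:energy}, we arrive at
\begin{equation}\label{closed}
j^2U_j+\tfrac1{16}\sum_{k_1<k\le j}k^2D_k\le C_1,
\end{equation}
where $C_1$ depends neither on $\Lambda$ nor on $k_0$. We choose first $\Lambda$, with $\Lambda^2\ge2C_1$, and then $k_0$. By \eqref{Vbounds} and \eqref{closed}, $\|v_j\|\le\Lambda/j$, which closes the induction. The assertions now follow from \eqref{UD}, \eqref{start}, \eqref{small} and \eqref{closed}.
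\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $a_0:=1/k_0$. We first prove Item $(i)$. For $\lambda\in[0,1]$, the function $f:=\beta((1-\lambda)f_S+\lambda f_{S'})$ satisfies \eqref{hyp}. Let $x^k$ be its iterates with step size $1$. They are continuously differentiable in $\lambda$, and they equal $x_S^k$ and $x_{S'}^k$ at the two endpoints. The derivative $\delta^k:=\partial_\lambda x^k$ solves
$$\delta^{k+1}=(I-H_k)\big(\delta^k+\theta_k(\delta^k-\delta^{k-1})\big)+r_k,\qquad H_k:=\nabla^2f(y^k),\qquad\|r_k\|\le2\beta/m,$$
with $\delta^0=\delta^1=0$. In particular $\|\delta^k\|\le3^k\beta/m$, which settles the case $K\le k_0$.

Let $K>k_0$ and $V_k:=V_{t_{k-1},H_{k-1}}(\delta^k,\delta^k-\delta^{k-1})$. Then $V_{k_0+1}^{1/2}\le C\beta/m$. By Lemma \ref{lem:glaeser}, the path $u\mapsto\nabla^2f(y^{k-1}+ue_k)$ is $(\|e_k\|,\kappa_k)$-regular. Propositions \ref{prop:step} and \ref{prop:budget}, together with \eqref{Vbounds}, give
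$$V_{k+1}^{1/2}\le\big(1+t_k\|e_k\|^2+256t_k^5\kappa_k\big)V_k^{1/2}+4\beta t_k/m,\qquad k_0<k\le K .$$
Since $t_k^2\le4k$, Proposition \ref{prop:budget} also gives
$$\sum_{k_0<k\le K}\big(t_k\|e_k\|^2+t_k^5\kappa_k\big)\le C\sum_kk^{-3/2}+16\sum_{k_0<k\le K}k^2t_k\kappa_k\le C .$$
Hence $\|\delta^{K+1}\|\le C\beta Kt_K/m$, and Item $(i)$ follows by integration over $\lambda$.

We next prove Item $(ii)$. Let $x^*$ minimize $F$. The vectors $\nabla\ell_{z_i}(x^*)$ are independent and centered and have norm at most $1$. Thus $\|\nabla f_S(x^*)\|$ has mean at most $m^{-1/2}$, and it changes by at most $2/m$ when one example is replaced. By the bounded differences inequality \cite{McD}, it exceeds $m^{-1/2}+u$ with probability at most $e^{-mu^2/2}$. Taking $u=4\sqrt{\log m/m}$, we see that $Kt_K\|\nabla f_S(x^*)\|\le1$ outside an event of probability $m^{-8}$. For every sample we have $\|v_k\|\le k$, and so $\|x^{K+1}\|\le K^2\le m$.

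Let $S'$ arise from $S$ by replacing $z_1$ with an independent copy. As in \cite{BE}, symmetry gives
$$\bE\big[F(x_S^{K+1})-F(x^*)\big]=\bE\big[\ell_{z_1}(x_{S'}^{K+1})-\ell_{z_1}(x_S^{K+1})\big]+\bE\big[f_S(x_S^{K+1})-f_S(x^*)\big].$$
By Item $(i)$, and by Proposition \ref{prop:energy} applied to $\beta f_S$, the right-hand side is at most
$$CKt_K/m+C/(\beta Kt_K)+Cm^{-7}\le C/(\beta Kt_K).\qedhere$$
\end{proof}

\section{Lower bounds for general momentum schemes}\label{sec:lower}
In this section, $\beta\in(0,1]$ and $\{\theta_k\}\subset[0,1]$ are arbitrary. We shall show that Theorem \ref{thm:upper} cannot be extended to any larger power, and that no other momentum sequence has a better exponent.

\begin{theorem}\label{thm:lower}
The following hold for Algorithm \eqref{alg}.
\begin{itemize}
\item[$(i)$] For every $K\ge1$,
$$\mE(K,m)\ge\frac c{K^{3/2}\log^{1/4}(mK)+\log^7(mK)}.$$
\item[$(ii)$] Suppose that $\theta_k\ge1-\nu k^{-\omega}$ for all $k$, where $\nu\ge1$ and $\omega\in(\frac12,1]$. Let $q:=\max\{\frac1{2\omega-1},\frac{14}{1+\omega}\}$. There are $c',m_0>0$, depending only on $\nu$, $\omega$ and $\beta$, such that for each $m\ge m_0$ some learning problem satisfies
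$$F(x^k)-F(x^*)\ge c'(\log m)^{-q}\qquad\text{for every sample and every }k .$$
\end{itemize}
In both items the problems have dimension at most $1+2m+4^m$, and all their losses have a common minimizer.
\end{theorem}

Item $(ii)$ covers the GN scheme with $\omega>\frac12$, $a>0$ and $b\ge1$, since then $1-\theta_k\le(1+a)/(ak^\omega)$. It also covers Nesterov's scheme. Item $(i)$, together with Theorem \ref{thm:upper} for $\omega=\frac12$, gives the optimal exponent at once.

\begin{corollary}\label{cor:opt}
If $\log^5m\le K\le(m/(100\log m))^{1/3}$, then
$$\frac c{K^{3/2}\log^{1/4}m}\le\inf_{\beta\in(0,1],\ \{\theta_k\}\subset[0,1]}\mE(K,m)\le\frac C{K^{3/2}} .$$
The upper bound is attained by $\beta=1$ and $t_k=a_0\sqrt k+1$, which depend neither on $K$ nor on $m$.
\end{corollary}

We prove Theorem \ref{thm:lower} after three lemmas and one proposition. We call the negative gradient the \emph{force}. The response of \eqref{alg} to a constant unit force is described by
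$$\tau_0:=0,\qquad\tau_k:=1+\theta_k\tau_{k-1},\qquad s_K:=\beta\sum_{k=1}^K\tau_k\le\beta K^2 .$$
Indeed, the velocity is then $\beta\tau_k$, and the distance covered in $K$ iterations is $s_K$.

We fix a smooth function $\alpha:\bR\to[0,1]$ with compact support in $(0,1)$ and $\alpha=1$ on $[\frac13,\frac23]$. We also fix a smooth convex function $\psi$ that vanishes on $(-\infty,0]$, such that $\psi''$ has compact support in $(0,1)$ and equals $1$ on the support of $\alpha$. The function $\psi_0(\xi):=\psi(2\xi-1)/(2\psi'(1))$ vanishes for $\xi\le\frac12$ and has slope $1$ for $\xi\ge1$.

A scheme with small $s_K$ is simply slow.

\begin{lemma}\label{lem:slow}
We have $\mE(K,m)\ge c/(1+s_K)$.
\end{lemma}
\begin{proof}
Let $n=1$ and let every loss be $\sigma(\psi_0(\xi)-\xi)$, where $\sigma:=c/(1+s_K)$. For small $c$ this function lies in $\mC$. It is minimized at $1$, and $x^{K+1}=\sigma s_K\le\frac14$. The test error is therefore at least $\sigma/4$.
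\end{proof}

For the schemes of Theorem \ref{thm:upper}, induction gives $\tau_k\le t_k$. Lemma \ref{lem:slow} thus shows that Item $(ii)$ of that theorem has the exact order when $\beta=1$.

A scheme with large $s_K$ must have long stretches with little friction. Given an integer $L\ge1$, cut $\{1,\dots,K\}$ into consecutive intervals of length $L$, the last of which may be shorter. We call one of these intervals a \emph{run} if it has length $L$ and the product of $\theta_k$ over it is at least $\frac12$.

\begin{lemma}\label{lem:runs}
If there are at most $N$ runs, where $N\ge1$, then $s_K\le16\beta(LK+N^2L^2)$.
\end{lemma}
\begin{proof}
Collect the intervals into groups, closing a group after each interval that is not a run. There are at most $K/L+1$ groups. If group $i$ contains $g_i$ runs, then it has $n_i\le L(1+g_i)$ elements. The product of $\theta_k$ over any group but the last is less than $\frac12$. Hence
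$$\frac{s_K}\beta=\sum_{1\le l\le k\le K}\ \prod_{l<j\le k}\theta_j\le\sum_{i\le i'}2^{1-(i'-i)}n_in_{i'}\le4\sum_in_i^2\le8L^2\Big(\frac KL+1+N^2\Big).\qedhere$$
\end{proof}

We next construct a convex function that switches a transversal curvature on and off. Let $\chi$ be a smooth radial function on a Euclidean space, with $\chi(v)=\frac12\|v\|^2$ for $\|v\|\le2$ and $\chi(v)=0$ for $\|v\|\ge3$. Let $\Theta(v):=\vartheta(\|v\|)$, where $\vartheta$ is smooth and convex, vanishes on $[0,1]$ and is affine on $[4,\infty)$. The profiles of these radial functions are fixed, so the bounds on their derivatives do not depend on the dimension. For $\lambda\in[0,1]$ define the \emph{gate}
$$G_\lambda(u,v):=\lambda\,\alpha(u)^2\chi(v)+C_2\psi(u).$$
It vanishes for $u\le0$, and it is an affine function of $u$ alone for $u\ge1$.

\begin{lemma}\label{lem:gate}
The constant $C_2\ge1$ and the profile $\vartheta$ can be chosen so that $G_\lambda(u,v)+\Theta(v)$ is convex for every $\lambda\in[0,1]$ and in every dimension.
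\end{lemma}
\begin{proof}
The Hessian of $\alpha^2\chi$ in the direction $(u',v')$ is
$$(\alpha^2)''\chi\,u'^2+4\alpha\alpha'\langle\nabla\chi,v'\rangle u'+\alpha^2\,\nabla^2\chi[v',v'] .$$
It vanishes unless $u$ lies in the support of $\alpha$ and $\|v\|\le3$. For $\|v\|\le2$, the last term equals $\alpha^2\|v'\|^2$, and completing the square gives the lower bound $-Cu'^2$. For $2\le\|v\|\le3$, we have the lower bound $-C(u'^2+\|v'\|^2)$. It suffices to take $C_2\ge C$ and to make $\vartheta''(s)$ and $\vartheta'(s)/s$ at least $C$ on $[2,3]$.
\end{proof}

The next proposition shows that a fast scheme overfits.

\begin{proposition}\label{prop:overfit}
Let $\sL:=\log(mK)$. There is an absolute constant $C_*$ such that, if
\begin{equation}\label{fast}
s_K\ge C_*\big(K^{3/2}\sL^{1/4}+\sL^7\big),
\end{equation}
then some learning problem of dimension $1+2m+4^m$, whose losses have a common minimizer, satisfies for every sample
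$$F(x^k)-F(x^*)\ge\begin{cases}c/s_K,&k\le K+1,\\ c\,(\sL s_K^2)^{-1/3},&k\ge K+1.\end{cases}$$
\end{proposition}
\begin{proof}
It suffices to construct convex losses whose derivatives of orders $1$ to $4$ are bounded by an absolute constant $C_0\ge1$. Indeed, we may then carry out the construction for the step size $\beta/C_0$ and divide the losses by $C_0$. This changes only $c$ and $C_*$.

\emph{Step 1: the form of the losses.} Let $z$ be uniform on $\{1,\dots,2m\}$. Write $x=(\xi,p,w)$, where $\xi\in\bR$, $p\in\bR^{2m}$, and $w$ lies in a space with an orthonormal basis $\{\mathbf u_A\}$ indexed by the subsets $A$ of $\{1,\dots,2m\}$. The coordinate $\xi$ serves as a clock, $p$ records the sample, and $w$ is amplified. We set
$$\sigma:=\frac1{8s_K},\qquad d:=\frac{\beta\sigma}4,\qquad N:=\lceil C_3\sL\rceil,\qquad B:=\Big\lceil\frac{C_4(Ns_K^2)^{1/6}}{\sqrt\beta}\Big\rceil,\qquad r:=\frac1{\sqrt\beta\,B}.$$
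Here $C_3$, $C_4$ and $C_*$ are large absolute constants, chosen in this order. By \eqref{fast}, $s_K$ is large and $\beta\ge K^{-2}$. Moreover,
\begin{equation}\label{rsize}
r\le1,\qquad Nr^6\le64\,C_4^{-6}\sigma^2,\qquad r^2\ge c\,(\sL s_K^2)^{-1/3}\ge c/s_K .
\end{equation}
Let $\Pi_z$ be the orthogonal projection onto the span of $\{\mathbf u_A:z\notin A\}$. The losses have the form
\begin{equation}\label{loss}
\begin{aligned}
\ell_z(x)={}&-\sigma\xi+\sigma'\psi_0(\xi)+r^4\Theta(w/r)+r^4\sum_jG_{\lambda_j}\Big(\frac{\xi-o_j}{\Delta_j},\frac wr\Big)\\
&+d^4\Big(\Theta(p)+\Theta(w)+\sum_{k=1}^3\big[G_1(u_k,p)+G_1(u_k,w)\big]\Big)+b_z(x)\\
&+\sqrt{1+\|\Pi_zw\|^2}-1 .
\end{aligned}
\end{equation}
Here $\xi_k$ denotes the clock coordinate of $y^k$, and $u_k:=\frac12+(\xi-\xi_k)/d$. The first line contains at most $2N$ amplifying gates, which occupy intervals $(o_j,o_j+\Delta_j)$ with $\Delta_j\ge\sigma/r^2$. The second line contains the initial gates and a small correction $b_z$.

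The gates are inserted one after another, on disjoint intervals of the $\xi$-axis. Each lies ahead of all previously used query points, so it does not alter the earlier iterations. The term $\sigma'\psi_0$ is added last. It vanishes for $\xi\le\frac12$, and $\sigma'\in[\sigma/2,\sigma]$ is chosen so that the slope in $\xi$ is zero for $\xi\ge1$.

Since the intervals are disjoint, Lemma \ref{lem:gate} shows that $\ell_z-b_z$ is convex, even without the third line. By \eqref{rsize}, $\Delta_j\ge r$, and the gates together change $\partial_\xi\ell_z$ by at most $Cd^3+CNr^6/\sigma\le\sigma/2$. Hence the derivatives of $\ell_z-b_z$ of orders $1$ to $4$ are bounded by an absolute constant.

The gradient of $b_z$ will have no $\xi$-component at any query point. Thus the force on the clock lies in $[\sigma/2,2\sigma]$ as long as $\xi\le\frac12$. By induction, the clock velocity in iteration $k\le K$ lies between $\frac12\beta\sigma\tau_k$ and $2\beta\sigma\tau_k$. Therefore
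\begin{equation}\label{clock}
\tfrac12\beta\sigma\tau_{k+1}\le\xi_{k+1}-\xi_k\le2\beta\sigma\tau_{k+1},\qquad k<K,
\end{equation}
and the clock coordinates of $y^1,\dots,y^K$ and of $x^1,\dots,x^{K+1}$ are at most $2\sigma s_K=\frac14$.

Let $A$ be the set of values that occur in the sample. The $w$-component will always be a multiple of $\mathbf u_A$. Since $\Pi_z\mathbf u_A=0$ for $z\in A$, the third line of \eqref{loss} exerts no force during training.

\emph{Step 2: the first three iterations.} By \eqref{clock}, $\xi_{k+1}-\xi_k\ge2d$, so the three initial intervals are disjoint and $\xi_4$ lies beyond them. As $\alpha'(\frac12)=0$, the numbers $\xi_1,\dots,\xi_4$ do not depend on the sample. On the regions
\begin{equation}\label{region}
|\xi-\xi_k|\le d/6,\qquad\|p\|\le1,\qquad\|w\|\le1\qquad(k=1,2,3),
\end{equation}
the initial gates have Hessian at least $d^4I$, and their gradient in $(p,w)$ is $d^4(p,w)$.

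We use this curvature to prescribe small gradients at isolated points. Fix a smooth radial function $\chi_0$ that is supported in the unit ball and equals $1$ near $0$. The \emph{bump} $\langle g,x-y\rangle\chi_0((x-y)/\varrho)$, of center $y$ and radius $\varrho\le1$, has gradient $g$ at $y$. There is an absolute $c_1\in(0,1]$ such that its derivatives of orders $1$ to $4$ are at most $d^4$ whenever $\|g\|\le c_1d^4\varrho^3$. The correction $b_z$ is a sum of such bumps, with disjoint supports inside the regions \eqref{region}. It therefore preserves convexity and the derivative bounds.

The first bump has center $y^1=0$, radius $d/6$ and gradient $-\eta\,\mathbf e_z$, where $\mathbf e_z$ is the $z$th basis vector of the $p$-space and $\eta:=c_1d^4(d/6)^3$. Put $\hat p:=\frac1m\sum_i\mathbf e_{z_i}$. The $p$-components of $y^2$ and $y^3$ are then
$$(1+\theta_2)\,\beta\eta\hat p\qquad\text{and}\qquad\big[(1+\theta_3)(1-\beta d^4)(1+\theta_2)-\theta_3\big]\beta\eta\hat p .$$
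Both factors in front of $\beta\eta\hat p$ lie in $[\frac12,4]$. Different values of $\hat p$ thus give points at distance at least $\beta\eta/(2m)$, and $\hat p$ determines $A$.

Let $\varrho:=\beta\eta/(5m)$ and $\gamma:=c_1d^4\varrho^3$. For each possible $\hat p$, we add two bumps of radius $\varrho$ to every loss. One is centered at the corresponding $y^2$ and has gradient $-\gamma\mathbf u_A$. The other is centered at the resulting $y^3$ and has gradient $(\theta_3-(1+\theta_3)\beta d^4)\gamma\mathbf u_A$. The total $w$-gradient at $y^3$ is then $\theta_3\gamma\mathbf u_A$, and hence
$$w^3=w^4=\beta\gamma\,\mathbf u_A .$$
So $w$ is at rest at a distance $\beta\gamma$ from the origin, for every sample. Since $\beta\ge K^{-2}$ and $\sigma\ge1/(8K^2)$, we have $\beta\gamma\ge(mK)^{-C}$. We choose $C_3$ so that $3^N\beta\gamma\ge1$. Also $2\beta\gamma\le\sigma^4\le r$ by \eqref{rsize}.

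Beyond the initial gates, $p$ does not interact with $(\xi,w)$. The clock and the coefficient of $\mathbf u_A$ then follow a recursion that is the same for all samples.

\emph{Step 3: amplification during one run.} Let $M:=10^9$ and $L:=2MB$. If there were at most $N$ runs, Lemma \ref{lem:runs} would give
$$s_K\le C\big(K(Ns_K^2)^{1/6}+N^2(Ns_K^2)^{1/3}\big),$$
that is, $s_K\le C(K^{3/2}N^{1/4}+N^7)$. This contradicts \eqref{fast} for large $C_*$. After discarding the first run, we thus have $N$ runs that begin after the third iteration.

We claim the following. Suppose that, at the start of one of these runs, the clock has passed all earlier gates and $w$ is at rest at $\rho\,\mathbf u_A$, with $0<|\rho|\le r/6$. Then two amplifying gates can be inserted so that, at the end of the run, the clock has passed them and $w$ is at rest at $\rho'\mathbf u_A$, with $3|\rho|\le|\rho'|\le6|\rho|$.

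To prove the claim, relabel the iterations of the run as $i=1,\dots,2MB$, and put $\pi_i:=\theta_1\cdots\theta_i\in[\frac12,1]$. Let $\bar\tau$ be the value of $\tau$ just before the run. Then $\frac12(\bar\tau+i)\le\tau_i\le\bar\tau+i$. By \eqref{clock}, in the second half of the run the clock advances by an amount in $[h,16h]$ per iteration, where $h:=\beta\sigma(\bar\tau+MB)/4$. We give both gates the length $\Delta:=50hB\ge\sigma/r^2$. Whatever its strength $\lambda$, such a gate is crossed within $50B$ iterations, and at least $B$ query points fall where $\alpha=1$.

Let $y_i\rho\,\mathbf u_A$ and $\pi_iU_i\rho\,\mathbf u_A$ be the $w$-components of the query point and of the velocity in iteration $i$. While $|y_i|\le6$ we have $\|w\|\le r$ at the query point. Since $\beta r^2=B^{-2}$, iteration \eqref{alg} then reads
\begin{equation}\label{Ueq}
U_i=U_{i-1}-\frac{\lambda\,\alpha_i^2\,y_i}{\pi_iB^2},
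\end{equation}
where $\alpha_i\in[0,1]$ is the value of $\alpha$ in the current gate, and $\alpha_i=0$ outside the gates. Over $j$ consecutive iterations, $y_i$ changes by at most $j+2$ times the largest of the preceding values of $|U|$.

Let $\epsilon:=10^{-7}$. We start the first gate at $\xi_{MB}$ and give it the strength $\lambda=\epsilon$. Induction in \eqref{Ueq} shows that $y_i\in[\frac12,1]$ and $-100\epsilon/B\le U_i\le0$ during the next $50B$ iterations. Afterwards $U_i$ is a constant $-U_*$, with
$$\epsilon/(2B)\le U_*\le100\epsilon/B .$$
From then on, $y_i$ decreases by an amount in $[U_*/2,U_*]$ per iteration. After at most $20B/\epsilon+1$ further iterations, we reach an index $i_1$ with $y_{i_1}\in[-5,-4]$.

We start the second gate at $\xi_{i_1}$, with a strength $\lambda\in[0,50\epsilon]$. For $i_1\le i\le i_2:=i_1+50B$, induction in \eqref{Ueq} gives $|U_i|\le31000\epsilon/B$ and $y_i\in[-6,-3]$. We have $i_2<2MB$, and at the index $i_2$ the gate has been crossed. If $\lambda=0$, then $U_{i_2}=-U_*<0$. If $\lambda=50\epsilon$, then $U_{i_2}\ge-U_*+150\epsilon/B>0$. The iterates depend continuously on $\lambda$, so $U_{i_2}=0$ for some $\lambda$ in between. With this choice, $w$ comes to rest at $y_{i_2}\rho\,\mathbf u_A$. This proves the claim.

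\emph{Step 4: the test error.} We apply the claim in successive runs until $|\rho|>r/6$. Since $3^N\beta\gamma\ge1$, this takes at most $N$ runs, and at the end $|\rho|\le r\le1$. All gates lie in $\{\xi\le\frac14\}$. Beyond them the force on the clock is nonnegative, so the clock never returns. Hence $w^k=\rho\,\mathbf u_A$ for all $k\ge K+1$.

Let $x^*:=(1,0,0)$. The sum of the first two lines of \eqref{loss} is convex and has zero gradient at $x^*$, and the same is true of the third line. So $x^*$ minimizes every loss. A fresh example $z$ lies outside $A$ with probability at least $\frac12$, and then $\Pi_z\mathbf u_A=\mathbf u_A$. For $k\ge K+1$, we conclude from \eqref{rsize} that
$$F(x^k)-F(x^*)\ge\tfrac12\big(\sqrt{1+\rho^2}-1\big)\ge r^2/216\ge c\,(\sL s_K^2)^{-1/3}.$$
Finally, $\nabla F(\frac12,0,0)=(-\sigma',0,0)$, and the clock coordinate of $x^k$ is at most $\frac14$ for $k\le K+1$. For these $k$, convexity gives $F(x^k)-F(x^*)\ge\sigma'/4\ge c/s_K$.
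\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If \eqref{fast} fails, Item $(i)$ follows from Lemma \ref{lem:slow}. If \eqref{fast} holds, it follows from Proposition \ref{prop:overfit}, because $s_K\le K^2$ and
$$\sL^{1/3}K^{4/3}\le\big(K^{3/2}\sL^{1/4}\big)^{8/9}\big(\sL^7\big)^{1/9}\le K^{3/2}\sL^{1/4}+\sL^7 .$$

We next prove Item $(ii)$. For $j\ge K/4$ we have $\theta_j\ge1-4\nu K^{-\omega}$, so any product of at most $K^\omega/(8\nu)$ such factors is at least $\frac12$. Hence $\tau_k\ge K^\omega/(16\nu)$ for $K/2\le k\le K$, and $s_K\ge\beta K^{1+\omega}/(32\nu)$. Take $K:=\lceil C'(\log m)^{q/2}\rceil$, with $C'$ large in terms of $\nu$, $\omega$ and $\beta$. For large $m$ we have $\sL\le2\log m$, and \eqref{fast} holds by the definition of $q$. Since $\sL\le s_K\le K^2$, Proposition \ref{prop:overfit} bounds the test error of every iterate from below by $c/K^2$.
\end{proof}

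The construction also shows that the stability bound of Theorem \ref{thm:upper} fails for $\omega>\frac12$. Take two samples that differ in one example and have different sets $A$. Their $w$-components are orthogonal, so after polylogarithmically many iterations the distance between their iterates is at least a negative power of $\log m$.

\section{AFBA for a smoothed hinge loss multiclass SVM model}\label{sec:svm}
The squared hinge loss used in \cite{LLZ} has a discontinuous second derivative and is not covered by Theorem \ref{thm:upper}. In this section, we check that another standard smoothing is covered.

Let $z=(u,y)$ consist of an input and a label from a finite set, and let $\Phi(u,j)\in\bR^n$ be feature vectors of norm at most $\frac12$. Put $g_j:=\Phi(u,j)-\Phi(u,y)$. The multiclass hinge loss is $\max_j\{\mathbf 1_{j\ne y}+\langle g_j,x\rangle\}$. For $\mu\in(0,1]$, we replace it by
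\begin{equation}\label{softhinge}
\tilde\ell_z(x):=\mu\log\sum_j\exp\Big(\frac{\mathbf 1_{j\ne y}+\langle g_j,x\rangle}\mu\Big).
\end{equation}

\begin{proposition}
For every dimension and every number of classes, $\frac14\mu^3\tilde\ell_z\in\mC$.
\end{proposition}
\begin{proof}
Let $v$ be a unit vector. Let $X:=\langle g_j,v\rangle\in[-1,1]$, where $j$ is drawn with probability proportional to the $j$th term of the sum in \eqref{softhinge}. The $i$th derivative of $\tilde\ell_z$ in the direction $v$ is $\mu^{1-i}$ times the $i$th cumulant of $X$. The first cumulant lies in $[-1,1]$ and the second in $[0,1]$. The fourth is $\bE(X-\bE X)^4-3(\operatorname{Var}X)^2\in[-3,4]$. This proves the assertion, since a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.
\end{proof}

Suppose that the population risk of \eqref{softhinge} has a minimizer in the unit ball, and run AFBA with the step size $\mu^3/4$ and $t_k=a_0\sqrt k+1$. By Theorem \ref{thm:upper}, the expected test error is at most $C\mu^{-3}K^{-3/2}$ for all $K\le(m/(100\log m))^{1/3}$. This bound needs no regularization and depends neither on the number of features nor on the number of classes. We do not claim that it is optimal for this particular family of losses.

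\section{Conclusion}\label{sec:concl}
For convex losses with a Lipschitz third derivative, the power of the GN momentum scheme decides whether acceleration carries over from the training error to the test error. With $b=1$ and a small coefficient $a$, every power $\omega\le\frac12$ keeps its full rate down to the level $\sqrt{\log m/m}$. Every larger power can overfit after polylogarithmically many iterations. Up to a logarithmic factor, and in the range of Corollary \ref{cor:opt}, the square-root scheme is optimal among all predetermined momentum sequences in $[0,1]$ with a fixed step size.

Our results do not cover a nonsmooth term, variable step sizes, or a large coefficient $a$ when $\omega\le\frac12$. They also leave open whether the factor $\log^{1/4}m$ is needed, and whether the exponent $\frac32$ improves in polynomial dimension or under bounds on higher derivatives.

\end{document}
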